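# The Impossibility Region for Detecting Coupled Sparse Mixtures with Limited Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ studies test the same $n$ hypotheses and share the same rare/weak effects. Donoho and Kipnis described a region where Higher Criticism (HC) of the pooled P-values is powerless. They noted that one can escape this region by first combining the $k$ results for each hypothesis. We determine, up to factors $n^{o(1)}$, how many bits the studies must exchange in order to escape it. We assume independent noise, a non-null fraction $n^{-\beta}$ with $1/2<\beta<1$, and non-null P-values with a common decreasing density and a limiting tail exponent. For fixed $k$ and a budget of $n^c$ bits, we find the detection boundary over all interactive protocols, even when every study publishes its sorted P-values for free. HC applied to a shortlist chosen by one study attains it. We also find the boundary for protocols without feedback, which can need polynomially more bits. For normal means with $\beta<3/4$, a small but polynomial budget leaves the entire Donoho–Kipnis region undetectable.

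## 1. Background

In rare/weak multiple testing, a few of many hypotheses are non-null and their effects are too small to stand out. For normal means, Ingster (1997) and Donoho and Jin (2004) found the curve $r=\rho(\beta)$ that separates detectable from undetectable effects, and HC attains it. Cai and Wu (2014) treated general mixtures.

Donoho and Kipnis (2021) derived a region where HC is powerless by a direct argument, one that also applies when other tests do better. Their first example is an $n\times k$ array in which each effect occupies a whole row. HC of the $nk$ pooled P-values is powerless for $r<\rho(\beta)$. HC applied after combining each row is powerful for $r>\rho(\beta)/k$.

We ask how far their impossibility region extends beyond HC. Pooled HC uses only the sorted values of each column. Combining rows also requires knowing which entries belong together, and when the columns come from different studies this knowledge must be communicated. We therefore give the tester the sorted columns for free and charge for every further bit. The resulting boundary is a $k$-variable version of the Donoho–Kipnis formula with one extra constraint. It is attained by a discovery-and-replication design of the kind used in genetics (Skol et al., 2006), followed by HC.

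The closest statistical work is by Amiraz, Krauthgamer and Nadler (2022). They recover sparse normal means from short lists of large coordinates, and they ask for communication lower bounds that are tight in the signal strength. The lower bounds of Braverman et al. (2016) address much weaker signals, and Szabó, Vuursteen and van Zanten (2022) treat testing against dense alternatives. Kazemi and Jog (2026) characterize the information cost of testing with one observation per site, which corresponds to a single row of our array. We know of no earlier determination of the phase diagram considered here.

Our main tool, Lemma 4.5, limits what any fixed number of parties can learn about the overlap of random sets of arbitrary densities. For two parties and fair bits, it reduces to the level-one inequality of Girish, Sinha, Tal and Wu (2023). Related two-party bounds are due to Hadar et al. (2019) and, for biased bits, Liu (2021). We borrow three ideas:

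- Passing from a level-one inequality to a testing bound follows Agrawal (2020) and Girish et al. (2023).
- Splitting information over rows follows Bar-Yossef et al. (2004).
- Revealing different parties' rows in opposite orders goes back to Kaspi (1985) and is used by Hadar et al. (2019).

We combine the last idea with an orthogonal projection and a stopping argument, which allows more than two parties.

## 2. Problem Formulation and Statement of the Main Results

### 2.1. Coupled Rare/Weak Features

We observe P-values $\pi_{ij}$, for $i\in[n]$ and $j\in[k]$. Given a set $I\subset[n]$ of non-null rows, they are independent, with
$$\pi_{ij}\sim \mathrm{Unif}(0,1)\quad (i\notin I),\qquad \pi_{ij}\sim G_n\quad (i\in I).$$
Under $H_0$, the set $I$ is empty. Under $H_1$, each row belongs to $I$ independently with probability $\epsilon=n^{-\beta}$, where $\beta\in(1/2,1)$.

Throughout, we assume that $G_n$ has a non-increasing density $g=g_n$ and that
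$$-\frac{\log G_n(n^{-q})}{\log n}\to\alpha(q),\qquad q\in[0,1].\tag{1}$$
Monotonicity says that the P-values order the observations by likelihood ratio. Donoho and Kipnis do not assume it, and they let $G_n$ vary with $i$. A bound for all tests needs some such condition, because the tail exponent alone does not control the likelihood ratio.

Since $G_n$ is concave, the left side of (1) is non-decreasing and 1-Lipschitz in $q$, and it vanishes at $0$. Hence $\alpha$ has the same properties, and the convergence is uniform.

### 2.2. Protocols

Site $j$ holds column $j$. All sites share a random seed that is independent of the data. First, each site posts its sorted column $S_j$, without row labels, for free. Then $b$ bits are posted in total.

- In an *interactive* protocol, the seed and the earlier posts determine who posts the next bit. That bit may depend on the seed, the earlier posts and the speaker's column.
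- In a *simultaneous* protocol, each site posts one message of fixed length that depends only on the seed and its own column.

The decision is a function of the seed and the posts. In particular, pooled HC is a protocol with $b=0$.

The *advantage* of a protocol is
$$\mathrm{Adv}=|\Pr\nolimits_{H_1}(\text{reject})-\Pr\nolimits_{H_0}(\text{reject})|.$$
A sequence of protocols is *asymptotically powerless* if $\mathrm{Adv}\to0$. It is *asymptotically powerful* if both error probabilities tend to zero.

### 2.3. Higher Criticism on a Shortlist

Fix $\gamma_0\in(0,1/2)$. For P-values $p_1,\dots,p_N$, let
$$\mathrm{HC}^\star=\max_{1\le i\le\gamma_0N}\frac{i-Np_{(i)}}{\sqrt{Np_{(i)}(1-p_{(i)})}}.$$
For iid uniform P-values, $\mathrm{HC}^\star/\sqrt{2\log\log N}\to1$ in probability (Donoho and Jin, 2004).

Given $c\in(0,1]$, put $s=n^{c-1}$. *Shortlist HC* is the following protocol.

1. Site 1 posts the list of rows with $\pi_{i1}\le s$. If there are more than $2n^c$ such rows, it reports this instead and the test rejects.
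2. For listed rows, put $V_{i1}=\pi_{i1}/s$ and $V_{ij}=\pi_{ij}$ for $j\ge2$. The sites post the first $\lceil\log_2n\rceil$ binary digits of these numbers. The remaining digits are replaced by fair bits from the seed, giving $\tilde V_{ij}$.
3. Each listed row receives the Fisher P-value $F_k(\prod_j\tilde V_{ij})$, where $F_k(x)=x\sum_{l=0}^{k-1}\log^l(1/x)/l!$.
4. The test rejects if $\mathrm{HC}^\star>\log n$, either for these P-values or for column 1.

For fixed $k$, this uses $O(n^c\log n)$ bits. It requires no knowledge of $\beta$ or $G_n$.

### 2.4. Impossibility of Detection

For a vector $q$ with entries in $[0,1]$, write $|q|=\sum_jq_j$ and
$$\Lambda(u,q)=\min\Big\{u,\frac{u+|q|}2\Big\}-\sum_j\alpha(q_j)-\beta .$$
Define
$$\Theta_{\rm sep}=\max_{0\le q\le1}\Big(\frac{1+q}2-\alpha(q)-\beta\Big),$$
$$\Theta_{\rm int}(c)=\max\Big\{\frac{1+|q|}2-\sum_{j=1}^k\alpha(q_j)-\beta\ :\ q\in[0,1]^k,\ |q|\le1,\ q_1\ge1-c\Big\},$$
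$$\Theta_{\rm sim}(c)=\max\big\{\Lambda(u,q)\ :\ 2\le d\le k,\ c\le u\le1,\ q\in[u-c,1]^d\big\}.$$
The condition $\Theta_{\rm sep}<0$ describes the Donoho–Kipnis region. The constraint $q_1\ge1-c$ says that one site uses a threshold $n^{-q_1}$ so small that it can afford to list the rows below it.

**Theorem 2.1.** *Fix $k\ge2$ and $c\in[0,1]$, and let $\Theta=\max\{\Theta_{\rm sep},\Theta_{\rm int}(c)\}$.*

*(i) Interactive protocols with $b\le n^{c+o(1)}$ have $\mathrm{Adv}\le n^{\Theta+o(1)}$. In particular, they are asymptotically powerless if $\Theta<0$.*

*(ii) If $c>0$ and $\Theta>0$, shortlist HC is asymptotically powerful.*

Thus one round of feedback achieves the same boundary as unlimited interaction. Without feedback, the boundary changes.

**Theorem 2.2.** *Fix $k\ge2$ and $c\in[0,1]$, and let $\Theta=\max\{\Theta_{\rm sep},\Theta_{\rm sim}(c)\}$.*

*(i) Simultaneous protocols with $b\le n^{c+o(1)}$ have $\mathrm{Adv}\le n^{\Theta+o(1)}$.*

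*(ii) If $\Theta>0$, some simultaneous protocol with $O(n^c\log^2n)$ bits is asymptotically powerful.*

Our last theorem limits the gain from adding columns.

**Theorem 2.3.** *Suppose that $\Theta_{\rm sep}<0$, $c\in(0,1]$ and $2\le k=n^{o(1)}$.*

*(i) If $\alpha(1-c)>1-\beta$, interactive protocols with $b\le n^{c+o(1)}$ are asymptotically powerless.*

*(ii) Suppose that $\alpha(1-c)<1-\beta$, that $\alpha(q_0)=0$ for some $q_0>0$, and that $k\ge k_0=1+\lceil c/q_0\rceil$. Then shortlist HC on the first $k_0$ columns is asymptotically powerful.*

The upper bounds use the sorted columns only to compute HC of column 1, and site 1 can report that outcome in one bit. So the theorems also hold when nothing is free. They do not address the boundaries themselves, logarithmic factors in $b$, or polynomially many columns.

## 3. Stylized Applications

Take one-sided P-values of unit-variance normal observations whose non-null mean is $\sqrt{2r\log n}$, with $r>0$. Then $\alpha(q)=(\sqrt q-\sqrt r)_+^2$, and $\Theta_{\rm sep}$ has the sign of $r-\rho(\beta)$, where
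$$\rho(\beta)=\begin{cases}\beta-1/2,&\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&\beta>3/4.\end{cases}$$

### 3.1. The cost of combining rows

Fix $k\ge2$ and $\rho(\beta)/k<r<\rho(\beta)$. This is the region where pooled HC fails and combining rows succeeds.

The function $\psi(q)=q/2-\alpha(q)$ is concave and peaks at $q=4r$. So, given $q_1=1-c$, the best choice is $q_2=\dots=q_k=\min\{c/(k-1),4r\}$. With $v=(k-1)r$, the resulting value is
$$D(c)=1-\beta-\alpha(1-c)-\begin{cases}0,&c\le v,\\(\sqrt c-\sqrt v)^2,&v\le c\le4v,\\c/2-v,&c\ge4v.\end{cases}$$
Hence $\Theta_{\rm int}(c)=\max_{c'\le c}D(c')$.

The function $D$ is concave, and $D(0)<0$. Also $\max D>0$, because $k\alpha(q/k)=(\sqrt q-\sqrt{kr})_+^2$ and $kr>\rho(\beta)$. The critical budget is therefore $n^{c^*}$, where $c^*$ is the smallest zero of $D$. Solving $D=0$ on its increasing branch, with $z=(\beta+kr)/(2\sqrt{kr})$, gives three phases:
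$$c^*=\begin{cases}1-(\sqrt r+\sqrt{1-\beta})^2&\text{if }c^*\le v,\\[2pt]\big(z\sqrt{k-1}-\sqrt{1-z^2}\big)^2/k&\text{if }v\le c^*\le4v,\\[2pt]1-\big(2\sqrt r+\sqrt{2kr-2\beta+1}\big)^2&\text{if }c^*\ge4v.\end{cases}$$

At $r=\rho(\beta)/k$, the unique maximizer in $\Theta_{\rm int}(1)$ has $q_j=\min\{4\beta-2,1\}/k$ for all $j$. The exponent needed for the full factor-$k$ gain is thus
$$\lim_{r\downarrow\rho(\beta)/k}c^*=1-\frac{\min\{4\beta-2,1\}}k.$$
For $\beta$ close enough to $1/2$, the exponent needed for any gain at all is
$$\lim_{r\uparrow\rho(\beta)}c^*=1-(\beta-1/2)\big(2+\sqrt{2k-2}\big)^2,$$
which tends to $1$ as $\beta\downarrow1/2$.

For example, take $k=2$ and $\beta=0.55$. No protocol with $n^{0.41}$ bits improves on the boundary of pooled HC, and halving that boundary requires the exponent $0.9$.

### 3.2. The value of feedback

Since $q-2\alpha(q)\le2r$ for all $q$,
$$\Theta_{\rm sim}(c)\le\max_u\{u-2\alpha(u-c)\}-\beta\le c+2r-\beta.$$
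So for $r<\rho(\beta)$ and any fixed $k$, simultaneous protocols need $c\ge\beta-2r$. This is sharp when also $\beta/6<r<(1-\beta)/2$. To see this, take $c$ slightly above $\beta-2r$, with $q=(4r,4r)$ and $u=c+4r$.

At $(\beta,r)=(0.65,0.14)$, and for every fixed $k\ge2$, the critical exponent is therefore $0.37$ without feedback. With feedback it is $0.067\ldots$.

### 3.3. Many columns

Let $k\to\infty$ with $k=n^{o(1)}$. With unrestricted communication, every $r>0$ is detectable. By Theorem 2.3, a budget of $n^{c+o(1)}$ bits with $c>0$ gives the boundary
$$r=\min\Big\{\rho(\beta),\ \big(\sqrt{1-c}-\sqrt{1-\beta}\big)_+^2\Big\}.$$
This is positive whenever $c<\beta$. If $\beta<3/4$ and $c\le(\sqrt{1-\beta}-\sqrt{\beta-1/2})^2$, it equals $\rho(\beta)$. All the columns together then have the same boundary as one.

## 4. Proofs of Theorems 2.1–2.3

### 4.1. Coupling

Donoho and Kipnis couple the hypotheses so that the data differ only on $I$. We use the infinitesimal form of this coupling, which adds one non-null row at a time.

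For the impossibility bounds we may fix the seed. Let $T$ be the sequence of all posts, starting with $S_1,\dots,S_k$. Let $\mathbb E_A$ denote expectation given $I=A$, and let $f(A)$ be the corresponding rejection probability.

If $I_\theta$ contains each row independently with probability $\theta$, differentiation gives the Margulis–Russo formula
$$\frac d{d\theta}\mathbb Ef(I_\theta)=\frac1{1-\theta}\,\mathbb E\sum_{i\notin I_\theta}\big[f(I_\theta\cup\{i\})-f(I_\theta)\big].$$
Adding row $i$ to $A$ multiplies the density of the data by $\prod_jg(\pi_{ij})$. Integrating over $\theta\in[0,\epsilon]$, for $\epsilon\le1/2$, we obtain
$$\mathrm{Adv}\le2\epsilon\max_A\ \mathbb E_A\bigg|\,\mathbb E_A\Big[\sum_{i\notin A}\Big(\prod_jg(\pi_{ij})-1\Big)\Bigm|T\Big]\bigg|.\tag{2}$$
The benefit of (2) is that the columns are independent under every $\mathbb E_A$.

Since $g$ is non-increasing, it is a mixture of uniform densities. That is, there is a probability measure $\kappa$ on $(0,1]$ with
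$$g(x)=\int\frac{\mathbf 1(x\le t)}t\,\kappa(dt)\quad\text{a.e.},\qquad\text{and so}\quad \kappa((0,t])\le G_n(t).\tag{3}$$

Put $B=b+\log(n+1)$. For $t\in(0,1]^d$, let
$$\Gamma(m,t)=\min\Big\{m,\sqrt{m/(t_1\cdots t_d)}\Big\}.$$
For $d=1$, set $m_{\rm int}(t)=m_{\rm sim}(t)=n$. For $d\ge2$, set
$$m_{\rm int}(t)=\min\{n,\,B/\min_jt_j\},\qquad m_{\rm sim}(t)=\min\{n,\,B/\max_jt_j\}.$$
Below, $C$ is an absolute constant, while $C_d$ and $C_k$ depend only on their subscripts.

**Theorem 4.1.** *Let $k\ge2$ and $\epsilon\le1/2$. Every protocol with $b$ bits satisfies*
$$\mathrm{Adv}\le C_k\,\epsilon\sum_{d=1}^k\int\Gamma(m(t),t)\,\kappa^{\otimes d}(dt),\tag{4}$$
*where $m=m_{\rm int}$ for interactive protocols and $m=m_{\rm sim}$ for simultaneous ones. In both cases,*
$$\mathrm{Adv}\le Ck^4\epsilon\int\big[\Gamma(n,t)+\min\{n,B/t\}\big]\,\kappa(dt).\tag{5}$$

### 4.2. Preliminaries

In Lemmas 4.2–4.6 we fix $A$, write $\mathbb E=\mathbb E_A$, and number the rows outside $A$ as $1,\dots,N$. We use the convex function
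$$\varphi(w)=\begin{cases}(w-1)^2,&0\le w\le2,\\2w-3,&w>2.\end{cases}$$

**Lemma 4.2.** *Let $\mathcal G$ be generated by variables that each depend on a single column. Let $\mathcal F_l$ be generated by $\mathcal G$ and the first $l$ posts. Then the columns are independent given $\mathcal F_l$.*

*Further, let $h_j\ge0$ be a function of column $j$ that has mean one and is independent of $\mathcal G$. Put $w_j(l)=\mathbb E[h_j\mid\mathcal F_l]$. Then $w_j(0)=1$, at most one $w_j$ changes at each step, and every product of distinct $w_j$'s is a martingale.*

**Proof of Lemma 4.2.** The columns are independent given $\mathcal G$. Given the past, each post is a function of one column. Conditioning a product measure on a function of one coordinate leaves a product measure and changes only that factor. The first claims follow by induction. Finally, $\prod_{j\in J}w_j(l)=\mathbb E[\prod_{j\in J}h_j\mid\mathcal F_l]$ is a martingale. ∎

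The next lemma expresses why rare coincidences are expensive to find. Evidence about a row can become strong at several sites only after it has become noticeable at one.

**Lemma 4.3.** *Let $w=(w_1,\dots,w_d)$ be the final values of martingales as in Lemma 4.2, and let $0<\delta\le1$. Let $P$ be a polynomial with non-negative coefficients and degree at most one in each variable. Suppose that a random variable $\Psi\ge0$ satisfies*
$$\Psi\le P(w)\ \text{ always},\qquad \Psi\le K\sum_j(w_j-1)^2\ \text{ when }\max_j|w_j-1|\le\delta.$$
*Then*
$$\mathbb E\Psi\le\big(K+2\delta^{-2}P(1+\delta,\dots,1+\delta)\big)\sum_j\mathbb E\varphi(w_j).$$

**Proof of Lemma 4.3.** Let $\sigma$ be the first time that some $|w_j(l)-1|$ exceeds $\delta$. On $\{\sigma=\infty\}$, we have $\Psi\le K\sum_j\varphi(w_j)$.

On $\{\sigma<\infty\}$, exactly one index $j$ has $a=|w_j(\sigma)-1|>\delta$. Write $\bar P=P(1+\delta,\dots,1+\delta)$. Then
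$$P(w(\sigma))\le(1+a)\bar P\le2\delta^{-2}\bar P\,\varphi(w_j(\sigma)).$$
Since $P(w(l))$ is a martingale,
$$\mathbb E[\Psi;\sigma<\infty]\le\mathbb E[P(w);\sigma<\infty]=\mathbb E[P(w(\sigma));\sigma<\infty].$$
Since each $\varphi(w_j(l))$ is a non-negative submartingale, $\mathbb E[\varphi(w_j(\sigma));\sigma<\infty]\le\mathbb E\varphi(w_j)$. Summing over $j$ completes the proof. ∎

**Lemma 4.4.** *Fix a column $j$ and $t\in(0,1]$. Put $\xi_i=\mathbf 1(\pi_{ij}\le t)$ and $w_i=\mathbb E[\xi_i/t\mid T,\xi_1,\dots,\xi_{i-1}]$. Then*
$$\sum_{i=1}^N\mathbb E\varphi(w_i)\le4B/t.$$
*The same holds if we condition instead on $T,\xi_{i+1},\dots,\xi_N$, or on $T$ alone.*

**Proof of Lemma 4.4.** The case $t=1$ is trivial. Given $\sum_i\xi_i$, the vector $\xi$ is uniform among vectors with that sum, and it is independent of the sorted columns. The sorted columns therefore carry at most $\log(N+1)$ nats about $\xi$. The bits add at most $b$, so the mutual information satisfies $\mathsf I(\xi;T)\le B$.

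The $\xi_i$ are independent, so the chain rule gives
$$\mathsf I(\xi;T)=\sum_i\mathbb E\Big[tw_i\log w_i+(1-tw_i)\log\frac{1-tw_i}{1-t}\Big]\ge t\sum_i\mathbb Eh(w_i).$$
Here $h(w)=w\log w-w+1$, and we used $x\log(x/y)\ge x-y$.

We have $h(1)=h'(1)=0$, $h''\ge1/2$ on $(0,2]$, and $4h'>2$ on $[2,\infty)$. Hence $\varphi\le4h$, which proves the bound. Reversing the order of the rows gives the second version, and Jensen's inequality gives the third. ∎

Now choose any $d$ columns, label them $1,\dots,d$, and fix $t\in(0,1]^d$. Put
$$x_{ij}=\frac{\mathbf 1(\pi_{ij}\le t_j)}{t_j}-1,\qquad Z=\sum_{i=1}^N\prod_{j=1}^dx_{ij},\qquad L=\mathbb E\big|\mathbb E[Z\mid T]\big|,\qquad\tau=\prod_jt_j.$$
The $x_{ij}$ are independent and centered, with $\mathbb E|x_{ij}|\le2$ and $\mathbb Ex_{ij}^2\le1/t_j$. Hence
$$L\le\mathbb E|Z|\le2^d\,\Gamma(n,t).\tag{6}$$
For $d\ge2$, we also write $x_i=x_{i1}$ and $y_i=\prod_{j=2}^dx_{ij}$.

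**Lemma 4.5.** *For an interactive protocol, $L\le C_d\,\Gamma(m_{\rm int}(t),t)$.*

**Proof of Lemma 4.5.** Let $m=B/\min_jt_j$. In view of (6), it suffices to show for $d\ge2$ that $L\le C_dm$ and $L^2\le C_dm/\tau$.

Let $\mathcal G_i$ be generated by the $x_{l1}$ with $l<i$, together with the $x_{lj}$ with $l>i$ and $j\ge2$. Put
$$w_{ij}=1+\mathbb E[x_{ij}\mid T,\mathcal G_i].$$
The columns are independent given $T$, so only the column-$j$ part of $\mathcal G_i$ affects $w_{ij}$. Lemma 4.4 therefore gives
$$\sum_{i,j}\mathbb E\varphi(w_{ij})\le4dm.\tag{7}$$
We apply Lemma 4.3 twice to each row, with $\mathcal G=\mathcal G_i$, $\delta=1$ and $P(w)=\prod_j(1+w_j)$.

*The first bound.* By Jensen's inequality and Lemma 4.2,
$$L\le\sum_i\mathbb E\prod_j|w_{ij}-1|.$$
Each product is at most $P$. When all $w_{ij}\le2$, it is at most $|w_{i1}-1||w_{i2}-1|\le\sum_j(w_{ij}-1)^2$. Lemma 4.3 and (7) give $L\le C_dm$.

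*The second bound.* Put
$$\hat x_i=w_{i1}-1,\qquad\hat y_i=\prod_{j\ge2}(w_{ij}-1),\qquad e_i=(x_i-\hat x_i)(y_i-\hat y_i).$$
Conditionally on $T$, three facts hold:

- Column 1 is independent of the other columns.
- $x_i-\hat x_i$ is orthogonal to every function of $(x_l)_{l<i}$.
- $y_i-\hat y_i$ is orthogonal to every function of $(x_{lj})_{l>i,\,j\ge2}$.

It follows that $\mathbb E[e_i\mid T]=0$ and $\mathbb E[x_iy_ie_i]=\mathbb Ee_i^2$. It also follows that
$$\mathbb E[x_ly_le_i]=\mathbb E[e_le_i]=0,\qquad l\ne i.$$
Indeed, given $T$, each of these expectations factors into a term for column 1 and a term for the other columns. The first factor vanishes if $l<i$, and the second vanishes if $l>i$.

Subtracting $\sum_ie_i$ from $Z$ does not change its conditional mean given $T$. Thus
$$L^2\le\mathbb E\Big(Z-\sum_ie_i\Big)^2=\sum_i\mathbb E\big[x_i^2y_i^2-e_i^2\big].\tag{8}$$

Let $X_i=\mathbb E[x_i^2\mid T,\mathcal G_i]$ and $Y_i=\mathbb E[y_i^2\mid T,\mathcal G_i]$. By conditional independence, the $i$th term of (8) equals $\mathbb E\Psi_i/\tau$, where
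$$\Psi_i=\tau\big[X_iY_i-(X_i-\hat x_i^2)(Y_i-\hat y_i^2)\big].$$
The identity $t_jx_{ij}^2=(1-2t_j)(1+x_{ij})+t_j$ shows that
$$t_j\,\mathbb E[x_{ij}^2\mid T,\mathcal G_i]\le1+w_{ij}.$$
Hence $0\le\Psi_i\le\tau X_iY_i\le\prod_j(1+w_{ij})$. When all $w_{ij}\le2$, we also have
$$\Psi_i\le\tau\big(\hat x_i^2Y_i+\hat y_i^2X_i\big)\le3^{d-1}(w_{i1}-1)^2+3(w_{i2}-1)^2.$$
Lemma 4.3 and (7) give $\sum_i\mathbb E\Psi_i\le C_dm$. By (8), $L^2\le C_dm/\tau$. ∎

**Lemma 4.6.** *Let $d\ge2$, $t_1\ge\dots\ge t_d$ and $t'=(t_2,\dots,t_d)$. For a simultaneous protocol,*
$$L\le C_d\big[\Gamma(m_{\rm sim}(t),t)+\Gamma(m_{\rm sim}(t'),t')\big].$$

**Proof of Lemma 4.6.** By (6), we may assume that $m=B/t_1<n$, so that $m=m_{\rm sim}(t)$. Put $m'=\min\{n,B/t_2\}$ and $\tau'=\tau/t_1$. Then $m\le m'\le m_{\rm sim}(t')$.

Let $a_{ij}=\mathbb E[x_{ij}\mid T]$, so that $\mathbb E[Z\mid T]=\sum_i\prod_ja_{ij}$. Because the protocol is simultaneous, $a_{ij}$ is a function of column $j$ alone. By Lemma 4.4, $\sum_i\mathbb E\varphi(1+a_{ij})\le4B/t_j$.

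Each $a_{ij}$ is centered and at least $-1$. Therefore
$$(\mathbb E|a_{ij}|)^2=4(\mathbb Ea_{ij}^-)^2\le4\,\mathbb E\varphi(1+a_{ij}).$$
Independence and the Cauchy–Schwarz inequality give
$$L\le2^{d-2}\sum_i\mathbb E|a_{i1}|\,\mathbb E|a_{i2}|\le C_dB/\sqrt{t_1t_2}.$$
Together with (6), this yields $L\le C_dm'$.

Next, $L\le\mathbb E|\sum_ia_{i1}y_i|$ by Jensen's inequality. The $y_i$ are iid, centered and independent of column 1. They satisfy $\mathbb Ey_i^2\le1/\tau'$ and $\mathbb E|y_i|\le2^{d-1}$. Since $|a_{i1}|\le1/t_1$, we have $a_{i1}^2\le\varphi(1+a_{i1})/t_1$. Hence $L\le2\sqrt{m/\tau}$.

Alternatively, split $\sum_ia_{i1}y_i$ according to whether $|a_{i1}|\le1$. Bounding the small terms in $L^2$ and the large terms in $L^1$ gives $L\le2\sqrt{m/\tau'}+2^{d+1}m$.

Combining the three bounds,
$$L\le C_d\min\big\{\sqrt{m/\tau},\ m+\sqrt{m'/\tau'},\ m'\big\}\le C_d\big[\Gamma(m,t)+\Gamma(m',t')\big].\qquad∎$$

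The last lemma serves the upper bounds.

**Lemma 4.7.** *Fix $c\in(0,1]$. Suppose that each of $n$ iid rows contributes a uniform P-value with probability $(1-\epsilon)n^{c-1}$, a non-null P-value with probability $\nu/n$, and otherwise nothing. Let $t=t_n\to0$, and let $\mu$ be the expected number of non-null P-values in $[0,t]$. Suppose that, for some fixed $\eta>0$,*
$$\mu\ge n^\eta\max\{1,\sqrt{n^ct},\nu t\}.$$
*Then, with probability tending to one, either there are more than $2n^c$ P-values or $\mathrm{HC}^\star>\log n$.*

**Proof of Lemma 4.7.** Let $N$ be the number of P-values and $M$ the number in $[0,t]$. With probability tending to one, $N\ge n^c/2$. Treating the uniform and non-null values separately gives
$$M-Nt=O_p(\sqrt{n^ct})+\mu(1+o_p(1))+O_p(\nu t)=\mu(1+o_p(1)).$$
For $i=\min\{M,\lfloor\gamma_0N\rfloor\}$ we have $p_{(i)}\le t$. So, with probability tending to one, either $N>2n^c$ or
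$$\mathrm{HC}^\star\ge\frac{i-Nt}{\sqrt{Nt}}\ge\tfrac12\min\{n^\eta,\gamma_0\sqrt N\}>\log n.\qquad∎$$

### 4.3. Proof of Theorem 4.1

In (2), expand
$$\prod_jg(\pi_{ij})-1=\sum_{\emptyset\ne J\subset[k]}\ \prod_{j\in J}\big(g(\pi_{ij})-1\big).$$
By (3), the sum over $i$ of the term for $J$ is the integral of $Z$ against $\kappa^{\otimes|J|}$. Lemma 4.5 now gives (4) for interactive protocols. For simultaneous protocols, use (6) and Lemma 4.6. The second term in Lemma 4.6 is absorbed by the term $d-1$ of (4).

For (5), put $w_{ij}=\mathbb E[g(\pi_{ij})\mid T]$. The conditional mean of the $i$th summand in (2) is
$$\prod_jw_{ij}-1=\sum_j(w_{ij}-1)+R_i,$$
which defines $R_i$. By (3) and (6), the linear terms contribute at most $2k\int\Gamma(n,t)\,\kappa(dt)$.

We always have $|R_i|\le\prod_jw_{ij}+\sum_jw_{ij}+k$. At the point $(1+1/k,\dots,1+1/k)$, this polynomial is at most $4k$. If all $|w_{ij}-1|\le1/k$, then $a=\sum_j|w_{ij}-1|\le1$ and
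$$|R_i|\le e^a-1-a\le a^2\le k\sum_j(w_{ij}-1)^2.$$
Lemma 4.3, with $\delta=1/k$ and trivial $\mathcal G$, gives $\mathbb E|R_i|\le9k^3\sum_j\mathbb E\varphi(w_{ij})$.

Finally, use (3), the convexity of $\varphi$, Lemma 4.4 and the bound $\varphi(w)\le2|w-1|$. For each $j$, they give
$$\sum_i\mathbb E\varphi(w_{ij})\le4\int\min\{n,B/t\}\,\kappa(dt).$$
Summing over $j$ proves (5). ∎

### 4.4. Proof of the impossibility statements

We have $B\le n^{c+o(1)}$. Partition $(0,1]$ into $(0,1/n]$ and $O(\log n)$ intervals whose endpoints have ratio at most 2. For fixed $d$, this divides $(0,1]^d$ into $n^{o(1)}$ cells. By (1) and (3), a cell with right endpoints $n^{-q_j}$ has mass at most $n^{-\sum_j\alpha(q_j)+o(1)}$, uniformly over cells.

A cell with a side $(0,1/n]$ contributes at most $n^{1-\beta-\alpha(1)+o(1)}\le n^{\Theta_{\rm sep}+o(1)}$ to (4). Any other cell contributes at most $n^{\Lambda(u,q)+o(1)}$, with $u$ as in the following three cases.

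*One column.* Here $u=1$ and $\Lambda(u,q)\le\Theta_{\rm sep}$.

*Simultaneous protocols, $d\ge2$.* Here $u=\min\{1,c+\min_jq_j\}$, so $\Lambda(u,q)\le\Theta_{\rm sim}(c)$. This proves Theorem 2.2(i).

*Interactive protocols, $d\ge2$.* Let $q_1$ be the largest coordinate, so that $u=\min\{1,c+q_1\}$. Pad $q$ with zeros to length $k$. We make two adjustments.

1. If $q_1<1-c$, raise $q_1$ and $u$ together until $u=1$. The minimum in $\Lambda$ grows at unit rate and $\alpha$ is 1-Lipschitz, so $\Lambda$ does not decrease.
2. If now $|q|>1$, lower $q_2,\dots,q_k$ until $|q|=1$. The minimum stays equal to 1 and $\alpha$ is non-decreasing, so again $\Lambda$ does not decrease.

The final value is at most $\Theta_{\rm int}(c)$. This proves Theorem 2.1(i).

For Theorem 2.3(i), apply the same partition to (5). Since $\alpha$ is non-decreasing and 1-Lipschitz,
$$\min\{1,c+q\}-\alpha(q)\le1-\alpha(1-c).$$
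As $k^4=n^{o(1)}$, we conclude that
$$\mathrm{Adv}\le n^{\max\{\Theta_{\rm sep},\,1-\beta-\alpha(1-c)\}+o(1)}\to0.\qquad∎$$

### 4.5. Proof of the detection statements

*Theorem 2.1(ii).* Under $H_0$, the list has length $(1+o_p(1))n^c$. Given the list, its Fisher P-values are iid uniform. The Type I error therefore tends to zero.

Suppose first that $\Theta_{\rm sep}>0$, and let $q$ be a maximizer. Then $q>0$, because $\beta>1/2$. Apply Lemma 4.7 to column 1, taking the exponent $c$ there to be 1, with $t=n^{-q}$ and $\nu=n\epsilon$. We have
$$\mu=n^{\Theta_{\rm sep}+(1-q)/2+o(1)},$$
while $1$, $\sqrt{nt}$ and $\nu t$ are all at most $n^{(1-q)/2}$. So HC of column 1 rejects with probability tending to one.

Suppose instead that $\Theta_{\rm sep}\le0<\Theta_{\rm int}(c)$, and let $q$ attain $\Theta_{\rm int}(c)$. Then $|q|>1-c$, since otherwise $q=(1-c,0,\dots,0)$ and $\Theta_{\rm int}(c)\le\Theta_{\rm sep}$.

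A non-null row with $\pi_{ij}\le n^{-q_j}$ for all $j$ is on the list. Since $|\tilde V_{ij}-V_{ij}|\le1/n$, its Fisher P-value is at most
$$t=F_k\big(2^kn^{1-c-|q|}\big)=n^{1-c-|q|+o(1)}.$$
In the notation of Lemma 4.7,
$$\mu\ge n^{\Theta_{\rm int}(c)+(1-|q|)/2+o(1)},\qquad\max\{1,\sqrt{n^ct}\}=n^{(1-|q|)/2+o(1)}.$$
Moreover, $\Theta_{\rm sep}\le0$ gives $\nu=n^{1-\beta-\alpha(1-c)+o(1)}\le n^{c/2+o(1)}$. Hence $\nu t\le n^{o(1)}\sqrt{n^ct}$. By Lemma 4.7, the test rejects with probability tending to one.

*Theorem 2.2(ii).* If $\Theta_{\rm sep}>0$, use HC of column 1. Otherwise, choose a feasible $(d,u,q)$ with $\Lambda(u,q)>0$.

Among the first $m=\lceil n^u\rceil$ rows, each site $j\le d$ lists those with $\pi_{ij}\le n^{-q_j}$. If its list is longer than $n^c\log n$, the site reports an overflow and the test rejects. Under $H_0$, each list has expected length at most $2n^c$, so an overflow has probability $O(1/\log n)$.

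The number $M$ of rows on all $d$ lists is binomial. Its mean is $\lambda=mn^{-|q|}$ under $H_0$. Under $H_1$ its mean is $(1-\epsilon)\lambda+\mu$, where
$$\mu=m\epsilon\prod_{j\le d}G_n(n^{-q_j})\ge n^{\Lambda(u,q)+o(1)}\max\{1,\sqrt\lambda\}.$$
Also $\epsilon\lambda\le\sqrt\lambda$, since $\beta>1/2$. Reject when $M>\lambda+\max\{1,\sqrt\lambda\}\log n$. By Chebyshev's inequality, both errors tend to zero.

*Theorem 2.3(ii).* Take $q_1=1-c$ and $q_2=\dots=q_{k_0}=c/(k_0-1)\le q_0$. For $k_0$ columns, this gives $\Theta_{\rm int}(c)\ge1-\beta-\alpha(1-c)>0$. Theorem 2.1(ii) applies. ∎
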